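\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[a4paper]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\Ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\title{Which interacting urn processes define a prior?\\ A characterization for Markov and semi-Markov models.}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
It has been proposed to build dependent priors for semi-Markov processes from urns that reinforce one another. We allow every fixed reinforcement rule, however non-local, and ask when the resulting walk is a mixture of Markov chains. On a finite, strongly 3-connected directed graph there are exactly two solutions whose prior has no ties, that is, no monomial constraints other than constraints on cycles. They are independent P\'olya urns and the $*$-edge-reinforced random walk. The same alternative holds on every countable 2-connected undirected graph, under a condition on pairs of transitions only. We deduce a characterization of the semi-Markov beta-Stacy process and of its $*$-reversible counterpart.

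\textbf{Running head:} Priors from interacting urns.
\end{abstract}

\section{Introduction}

A reinforced urn process is a walk that chooses each step by drawing from the urn at its current state, and then adds balls according to the outcome \citep{Muliere2000}. When such a walk is a mixture of Markov chains, it defines a prior whose forecasts can be read off the urns. We study which reinforcement rules have this property.

The question arises in the work of \citet{Arfe2018}. Their semi-Markov beta-Stacy process comes from a system in which every urn reinforces only itself, so all components of the prior are independent. Citing \citet{Paganoni2004} and \citet{Muliere2005}, they conclude by proposing to reinforce other colors and other urns, so that observations on one component are informative about the others. An arbitrary rule of this kind defines a stochastic process, but it need not define a prior.

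Some interacting rules are known to work. The edge-reinforced random walk of \citet{Coppersmith1986} gives a conjugate prior for reversible chains \citep{Diaconis2006}. It was extended to higher-order chains by \citet{Bacallado2011}, and to the $*$-edge-reinforced random walk by \citet{Bacallado2021}. Existing characterizations, however, prescribe the local counts on which a forecast may depend. This is so for Dirichlet rows \citep{Zabell1995}, for the edge-reinforced walk \citep{Rolles2003}, where a reversible form of exchangeability is also assumed, and in continuous time \citep{Zeng2016}. \citet{Fortini2017} give a general predictive criterion, which must be checked for each graph and rule. Arbitrary reinforcement rules have been classified for exchangeable draws from a single urn \citep{Sariev2024}.

We let every draw add any fixed non-negative amount of every color to every urn, with no assumption of locality, symmetry or balance. Our main result, Theorem \ref{thm:directed}, concerns finite, strongly 3-connected directed graphs. It shows that the mixtures whose prior has no \emph{ties} (Definition \ref{def:tie}) are exactly the independent P\'olya urns and the $*$-edge-reinforced walks. The involution that defines the latter, the amounts reinforced, and the constraint on the initial weights are all conclusions of the theorem. Theorem \ref{thm:symmetric} gives the same alternative on countable undirected graphs, with weaker connectivity and a non-degeneracy condition on pairs of transitions.

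For semi-Markov models that are non-parametric in the holding times, these results answer the proposal of \citet{Arfe2018} under the same conditions. The holding time distributions must be independent beta-Stacy processes, and the only possible interaction is between a transition and its time reversal (Corollary \ref{cor:semi}).

Two classical ideas enter the proofs. The factorization in Section \ref{sec:comp} is the one behind the Ore--Sato theorem on hypergeometric terms \citep[see][]{Abramov2002}. In Section \ref{sec:directed} we adapt the argument by which a 3-connected graph is recovered from its cycles \citep{Whitney1932}.

We use the following notation. Throughout, $G=(E,A)$ is a finite or countable strongly connected directed graph, without loops or multiple arcs. An arc $e=(i,j)$ has tail $e^-=i$ and head $e^+=j$. For a finitely supported $x\in\R^A$ we put $x_i=\sum_{e^-=i}x_e$. We call $x$ a \emph{circulation} if $x_i=\sum_{e^+=i}x_e$ for all $i$. Linear forms are applied to a path through its vector of arc counts. The space $Z$ of circulations is spanned by the closed paths through any given state. If $E$ is finite, the orthogonal complement of $Z$ consists of the \emph{gradients} $e\mapsto f(e^+)-f(e^-)$. Finally, $P^k=\prod_e P_e^{k_e}$.

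Section \ref{sec:def} defines interacting urn processes, and Section \ref{sec:priors} describes the two families of solutions. Section \ref{sec:comp} derives the algebraic consequences of exchangeability. Sections \ref{sec:directed} and \ref{sec:symmetric} contain the two classifications. Section \ref{sec:semi} applies them to semi-Markov processes, and Section \ref{sec:end} lists what remains open.

\section{Interacting urn processes: definition and basic properties}\label{sec:def}

Fix $l_0\in E$. Each state has an urn whose colors are the arcs leaving it. Let $a_e>0$ be the initial amount of color $e$, and let $r_{ef}\geq0$ be the amount of $e$ added whenever $f$ is drawn. We require $\sum_{e^-=i}a_e$ and $\sum_{e^-=i}r_{ef}$ to be finite for all $i$ and $f$. Put
\[
\ell_e(x)=\sum_f r_{ef}x_f,\qquad w_e=a_e+\ell_e,\qquad \ell_i=\sum_{e^-=i}\ell_e,\qquad w_i=\sum_{e^-=i}w_e .
\]

\begin{definition}
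The \emph{interacting urn process} starts at $l_0$. After a path that has counts $N$ and ends at $i$, it traverses an arc $e$ leaving $i$ with probability $w_e(N)/w_i(N)$.
\end{definition}

We identify processes with the same law. In particular, we may \emph{rescale} the urn at $i$, multiplying all $w_e$ with $e^-=i$ by a positive constant.

\begin{definition}
The process is \emph{partially exchangeable} if paths from $l_0$ with the same counts have the same probability. It is a \emph{mixture} if there is a random transition matrix $P=(P_e)_{e\in A}$ such that each path from $l_0$ with counts $N$ has probability $\E{P^N}$. The law of $P$ is then a \emph{prior}. The process is \emph{recurrent} if, almost surely, it traverses every arc infinitely often.
\end{definition}

Every mixture is partially exchangeable. Conversely, a partially exchangeable process on a countable set that almost surely returns infinitely often to its initial state is a mixture of Markov chains \citep[Theorem 7]{Diaconis1980}. For a recurrent mixture, $P_e$ is positive and equals the limiting frequency of $e$ among the departures from $e^-$. Hence the prior is unique.

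\begin{proposition}\label{prop:rec}
If $E$ is finite, a partially exchangeable interacting urn process is a recurrent mixture.
\end{proposition}
\begin{proof}
Let $R_i$ be the event that $i$ is visited infinitely often, and suppose it has positive probability. Condition on $R_i$ and on the path up to the first visit to $i$. The law of the future depends on the past only through its counts, so the conditioned process is partially exchangeable. It is therefore a mixture of finite Markov chains for which $i$ is recurrent. Thus, almost surely on $R_i$, the $n$-th visit to $i$ occurs at a time $O(n)$.

At that visit $w_i=O(n)$ and $w_e\geq a_e$. By the conditional Borel--Cantelli lemma, on $R_i$ every arc leaving $i$ is traversed infinitely often. Some $R_i$ must occur, so strong connectivity gives recurrence. The theorem of Diaconis and Freedman now applies to the process itself.
\end{proof}

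The \emph{long-run forecast} of $e$ is the rational function $q_e=\ell_e/\ell_{e^-}$ on $Z$. If $\ell_{e^-}$ vanishes on $Z$, then $e$ has the same probability at every visit to $e^-$, and we let $q_e$ be this constant. The next result transfers identities from long-run forecasts to the prior.

\begin{proposition}\label{prop:limit}
Consider a recurrent mixture and a finite set of arcs. Almost surely there are circulations $x^n\geq0$, with every coordinate tending to infinity, such that $q_e(x^n)\to P_e$ for all arcs in the set.
\end{proposition}
\begin{proof}
Since $P_e$ is a function of the trajectory, its posterior mean converges to $P_e$. At the visits to $e^-$ this mean is $w_e/w_{e^-}$. Let $\gamma$ be a closed path from $l_0$ containing the given arcs. There are infinitely many times at which the process is at $l_0$ and goes on to follow $\gamma$. Let $x^n$ be the counts at the $n$-th such time. Along $\gamma$ we have $w_e=\ell_e(x^n)+O(1)$ and $w_i=\ell_i(x^n)+O(1)$. Moreover, $\ell_i(x^n)\to\infty$ unless $\ell_i$ vanishes on $Z$. The claim follows.
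\end{proof}

\section{The Dirichlet and $*$-reversible priors}\label{sec:priors}

In the first family the urns do not interact.

\begin{definition}
A \emph{P\'olya process} is an interacting urn process with $w_e(N)=s_e+N_e$.
\end{definition}

It is a mixture whose prior has independent Dirichlet rows \citep{Blackwell1973}. For the second family, call an involution $i\mapsto i^*$ of $E$ a \emph{reversal} of $G$ if $e^*=(j^*,i^*)$ is an arc whenever $e=(i,j)$ is.

\begin{definition}[\citealp{Bacallado2021}]
Given a reversal, a \emph{$*$-reinforced process} is an interacting urn process with $w_e(N)=s_e+N_e+N_{e^*}$, where $s_e=s_{e^*}$ and the totals $s_i=\sum_{e^-=i}s_e$ satisfy
\begin{equation}\label{eq:balance}
s_i+\Ind{i=l_0}=s_{i^*}+\Ind{i^*=l_0},\qquad i\in E.
\end{equation}
\end{definition}

The choice $i^*=i$ gives the edge-reinforced random walk.

\begin{proposition}[Proposition 1 and Theorem 1, \citealp{Bacallado2021}]\label{prop:bst}
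If $E$ is finite, a $*$-reinforced process is a mixture with $P_e=Y_e/Y_{e^-}$. Here $Y$ has a positive density on the set of positive circulations of total mass one such that $Y_e=Y_{e^*}$ for all $e$.
\end{proposition}

This prior satisfies exact identities, such as Kolmogorov's criterion for reversibility. They have the form $P^k=\text{constant}$, where $k$ is a circulation. We distinguish them from identities that fix a transition probability, or that equate two of them. For finite $E$, let $\pi$ be the stationary law of $P$. Then $\check P_e=\pi_{e^-}P_e/\pi_{e^+}$ are the transition probabilities of the time-reversed chain.

\begin{definition}\label{def:tie}
A \emph{tie} of the prior is a vector $k\in\mathbb Z^A$ that is not a circulation and for which $P^k$ or $\check P^k$ is almost surely constant.
\end{definition}

An urn that is never reinforced produces a tie, as do two states that share one urn. The next example shows why the reversed chain must also be considered.

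\begin{example}\label{ex:doob}
Let $G$ be complete on $m\geq4$ states. For $i\neq l_0$ put $y_i=1+N_{(i,l_0)}$, and let $\bar y=\sum_i y_i$. Take $w_{(i,l_0)}=my_i$, and $w_{(i,j)}=\bar y+y_j$ for $j\neq l_0$. Then $w_{l_0}=m\bar y$, while $w_i=(m-1)(\bar y+y_i)$ for $i\neq l_0$. An excursion $l_0,i_1,\ldots,i_n,l_0$ has probability $(m-1)^{-n}y_{i_n}/\bar y$. Hence the process is a mixture, and $P$ is given by the same ratios with $y$ uniform on the simplex.

The exponent of $\bar y+y_i$ in $P^k$ is $\sum_{e^+=i}k_e-k_i$, so $P^k$ can be constant only if $k$ is a circulation. However, $\check P_{(i,j)}=1/(m-1)$ for $j\neq l_0$. By Theorem \ref{thm:directed} below, the process belongs to neither family.
\end{example}

\section{Predictive computations}\label{sec:comp}

An \emph{entry} is an arc or a state. The \emph{base} of an arc is its tail, and the base of a state is the state itself. Put $\varepsilon_\xi=1$ for arcs and $\varepsilon_\xi=-1$ for states. Among the entries $\xi$ for which $\ell_\xi$ does not vanish on $Z$, write $\xi\sim\eta$ if $\ell_\xi$ and $\ell_\eta$ are proportional on $Z$. Let $K(\xi)$ be the \emph{class} of $\xi$, and let $\K$ be the set of classes.

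For each class $K$ choose a linear form $\lambda_K$ and numbers $\alpha_\xi>0$ such that $\ell_\xi=\alpha_\xi\lambda_K$ on $Z$ for $\xi\in K$. Note that $\lambda_K\geq0$ on closed paths. Define
\[
\nu_K(x)=\sum_{\xi\in K}\varepsilon_\xi x_\xi,\qquad n_K(x)=\sum_{\xi\in K}x_\xi .
\]

\begin{lemma}\label{lem:class}
Suppose the process is partially exchangeable, and let $K$ be a class.
\begin{enumerate}
\item There is a real number $\kappa_K$ such that $\nu_K=\kappa_K\lambda_K$ on $Z$.
\item Suppose that $K$ contains only arcs or only states, and that each $\xi\in K$ lies on a closed path with $n_K=1$. Then we may take $\lambda_K=n_K$. With this choice, there is a number $b$ such that $w_\xi(N)=\alpha_\xi(n_K(N)+b)$ for all $\xi\in K$, whenever the process is at the base of $\xi$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $\lambda=\lambda_K$. The counts of two paths with the same endpoints differ by a circulation. So for each $\xi\in K$ there is $b_\xi$ such that $w_\xi(N)=\alpha_\xi(\lambda(N)+b_\xi)$ whenever the process is at the base of $\xi$. For a path $\sigma=(e_1,\ldots,e_n)$ and $0<z<1$, put
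\[
D_\sigma(z)=\sum_{t=1}^n\ \sum_{\xi\in K\cap\{e_t,e_t^-\}}\varepsilon_\xi\, z^{\lambda(e_1,\ldots,e_{t-1})+b_\xi}.
\]
Under concatenation, $D_{\sigma\sigma'}=D_\sigma+z^{\lambda(\sigma)}D_{\sigma'}$.

We claim that $D_\sigma=D_{\sigma'}$ if $\sigma$ and $\sigma'$ start at the same state $i$ and have the same counts. Only finitely many forms $\ell_\xi$ occur along these paths. Choose closed paths $\gamma_1,\ldots,\gamma_p$ at $i$ such that, among these forms and $\lambda$, those that are non-zero or non-proportional on $Z$ remain so on the span of the $\gamma_h$. Fix a path from $l_0$ to $i$, with counts $N^0$.

After a history with counts $N=N^0+\sum_h t_h\gamma_h$, the paths $\sigma$ and $\sigma'$ have equal conditional probabilities. This holds for all non-negative integers $t_h$, so it is an identity of rational functions of $(t_1,\ldots,t_p)$. By unique factorization, each factor $\lambda(N)+c$ has the same exponent on both sides. These exponents are the coefficients of $z^c$ in $D_\sigma$ and $D_{\sigma'}$, which proves the claim.

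For closed paths $\gamma,\gamma'$ at $i$, the identity $D_{\gamma\gamma'}=D_{\gamma'\gamma}$ reads $D_\gamma(1-z^{\lambda(\gamma')})=D_{\gamma'}(1-z^{\lambda(\gamma)})$. Some such $\gamma'$ has $\lambda(\gamma')>0$. Hence there is a function $M_i(z)$ with
\[
D_\gamma=M_i\,(1-z^{\lambda(\gamma)})\qquad\text{for every closed path $\gamma$ at $i$.}
\]
As $z\to1$ we have $D_\gamma\to\nu_K(\gamma)$, so $\nu_K(\gamma)=\lambda(\gamma)\nu_K(\gamma')/\lambda(\gamma')$. This proves (1).

Next, let $e=(i,j)$, and let $\sigma$ be a path from $j$ to $i$ with $\lambda(e\sigma)>0$. Then $D_{e\sigma}-z^{\lambda(e)}D_{\sigma e}=D_e(1-z^{\lambda(e\sigma)})$, so
\begin{equation}\label{eq:M}
D_e=M_i-z^{\lambda(e)}M_j .
\end{equation}
In (2), the form $\nu_K=\pm n_K$ is non-zero on $Z$, so (1) allows $\lambda=n_K$. If $\xi\in K$ has base $i$, the closed path through $\xi$ gives $M_i=\varepsilon_\xi z^{b_\xi}/(1-z)$. Now \eqref{eq:M} gives $M_j=M_i$ for every arc $e=(i,j)$, both when $n_K(e)=0$ and when $n_K(e)=1$. Thus all $M_i$ coincide, and so do all $b_\xi$.
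\end{proof}

By the next lemma, it will be enough to identify the classes and the forms $\ell_e$.

\begin{lemma}\label{lem:finish}
Suppose $|E|\geq3$, $G$ remains strongly connected when any one state is deleted, and the process is partially exchangeable.
\begin{enumerate}
\item If all classes are singletons and $\ell_e(x)=x_e$ on $Z$, it is a P\'olya process.
\item If, for some reversal, the classes are the sets $\{\xi,\xi^*\}$ and $\ell_e(x)=x_e+x_{e^*}$ on $Z$, it is a $*$-reinforced process.
\end{enumerate}
\end{lemma}
\begin{proof}
The graph also remains strongly connected when one arc is deleted. So each entry lies on a simple cycle avoiding the other member of its class, if there is one, and Lemma \ref{lem:class}(2) applies. At the visits to $e^-$ it gives $w_e=s_e+N_e$ in case (1), and $w_e=s_e+N_e+N_{e^*}$ with $s_e=s_{e^*}$ in case (2). Considering the first traversal of an arc of $K(e)$ shows that $s_e>0$.

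In case (2), the sum of $N_{e^*}$ over $e^-=i$ is the number of arrivals at $i^*$. Hence, at the visits to a state $i\neq i^*$,
\[
w_i=s_i-\Ind{i^*=l_0}+N_i+N_{i^*}.
\]
By Lemma \ref{lem:class}(2) for the class $\{i,i^*\}$, the constant term is the same for $i$ and $i^*$. This is \eqref{eq:balance}.
\end{proof}

\section{Characterization on finite directed graphs}\label{sec:directed}

We call $G$ \emph{strongly 3-connected} if it has at least four states and remains strongly connected when at most two states are deleted. Every state then has at least three incoming and three outgoing arcs, and $G$ remains strongly connected when two arcs are deleted.

\begin{theorem}\label{thm:directed}
Let $G$ be finite and strongly 3-connected. An interacting urn process on $G$ is a mixture whose prior has no ties if and only if it is a P\'olya process or a $*$-reinforced process.
\end{theorem}

The proof of necessity uses three lemmas. In all of them the process is a mixture without ties, and $m=|E|$.

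By Propositions \ref{prop:rec} and \ref{prop:limit}, no $q_e$ is constant, so every entry has a class. Let $\nu=(\nu_K):\R^A\to\R^\K$. Its transpose is $(\nu^Ta)_e=a_{K(e)}-a_{K(e^-)}$. For an integer vector $k$, the function $q^k$ is a constant multiple of $\prod_K\lambda_K^{\nu_K(k)}$. Hence $\nu(k)=0$ implies that $P^k$ is constant. Since $\ker\nu$ is spanned by integer vectors,
\begin{equation}\label{eq:ker}
\ker\nu\subseteq Z .
\end{equation}

We arrange the entries in an $m\times m$ array, with the arc $(i,j)$ in cell $(i,j)$ and the state $i$ in cell $(i,i)$. Two undirected graphs $H$ and $H'$ on $E$ will be compared. Both have one edge for each pair of distinct entries in the same class. In $H$ this edge joins their rows, and in $H'$ it joins their columns. The rows met by any one class lie in a single component of $H$.

Lastly, let $C$ be the $E\times\K$ matrix in which $C_{iK}$ is the sum of $\varepsilon_\xi\alpha_\xi$ over the entries of $K$ in row $i$. The identity $\ell_i=\sum_{e^-=i}\ell_e$ becomes
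\begin{equation}\label{eq:row}
\sum_K C_{iK}\lambda_K=0\quad\text{on }Z .
\end{equation}

\begin{lemma}\label{lem:flow}
The urns can be rescaled so that:
\begin{enumerate}
\item $C$ has rank $m$, and $\kappa_K=\sum_{\xi\in K}\varepsilon_\xi\alpha_\xi$ for all $K$;
\item for each $x\in Z$, the vector $\Pi x=(\ell_e(x))_{e\in A}$ is a circulation and $x-\Pi x\in\ker\nu$.
\end{enumerate}
Moreover, an array that is supported on the entries and sums to zero over every class has zero row sums if and only if it has zero column sums.
\end{lemma}
\begin{proof}
Fix a circulation $y$ with positive coordinates, so that all $\lambda_K(y)>0$. For $a\in\R^\K$,
\begin{equation}\label{eq:drift}
\sum_{e^-=i}\ell_e(y)(\nu^Ta)_e=\sum_K C_{iK}\lambda_K(y)a_K .
\end{equation}
For $x\in Z$ put $a^x_K=\lambda_K(x)/\lambda_K(y)$. By \eqref{eq:row}, both sides of \eqref{eq:drift} vanish for $a=a^x$. By Lemma \ref{lem:class}(1), the bilinear form
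\[
Q(x,x')=\langle \nu^Ta^x,x'\rangle=\sum_K\kappa_K\frac{\lambda_K(x)\lambda_K(x')}{\lambda_K(y)}
\]
on $Z$ is symmetric.

Suppose $Q(x,\cdot)=0$. Then $\nu^Ta^x$ is the gradient of a function, which by \eqref{eq:drift} is harmonic for the irreducible transition matrix $q(y)$. This function is constant, so $a^x$ is constant on the classes that meet any given row. In particular $\kappa\neq0$: otherwise this would hold for every $x\in Z$, and all $q_e$ would be constant.

The stationary law of $q(y)$ gives numbers $\beta_i>0$ such that $\hat x_e=\beta_{e^-}\ell_e(y)$ is a circulation. By \eqref{eq:drift}, $Q(x,\hat x)=0$ for all $x\in Z$. By symmetry, $Q(\hat x,\cdot)=0$. Hence $a^{\hat x}$ equals a constant $t_I>0$ on the classes of each component $I$ of $H$. For these classes,
\[
\nu_K(\hat x)=\kappa_K\lambda_K(\hat x)=t_I\,\nu_K(y).
\]
Replace $\beta_i$ by $\beta_i/t_I$ for $i\in I$. The new $\hat x$ satisfies $\nu(\hat x)=\nu(y)$, so it is still a circulation by \eqref{eq:ker}. Dividing $\nu_K(\hat x)=\nu_K(y)$ by $\lambda_K(y)$ gives $C^T\beta=\kappa$.

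By \eqref{eq:ker}, every gradient has the form $\nu^Ta$. So \eqref{eq:drift} shows that the range of $C$ contains the range of the map
\[
f\mapsto\Big(\sum_{e^-=i}\ell_e(y)\big(f(e^+)-f(i)\big)\Big)_{i\in E},
\]
which is the hyperplane $\beta^\perp$. Since $C^T\beta=\kappa\neq0$, the matrix $C$ has rank $m$. Therefore $C^T\beta=\kappa$ determines $\beta$, which does not depend on $y$. Rescale the urn at $i$ by $\beta_i$. Then (1) holds, and (2) holds for positive circulations, hence for all by linearity.

For the last statement it suffices to consider an integer array. Let $k$ be its off-diagonal part. If the row sums vanish, the class sums are the $\nu_K(k)$. Then $k\in Z$ by \eqref{eq:ker}, and the column sums vanish. Conversely, if the column sums and class sums vanish, then $\prod_e(\ell_e/\ell_{e^+})^{k_e}$ is constant on $Z$. By (2), the ratios $\ell_e(y)/\ell_{e^+}(y)$ are the time reversal of $q(y)$. Thus $\check P^k$ is constant by Proposition \ref{prop:limit}. There are no ties, so $k\in Z$ and the row sums vanish.
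\end{proof}

We keep this scaling from now on. The last statement of the lemma implies that two distinct entries of a class share neither a row nor a column.

\begin{lemma}\label{lem:conn}
Either all classes are singletons, or $H$ is connected and each row contains at most one singleton class.
\end{lemma}
\begin{proof}
Let $c$ be the number of components of $H$. The map $\nu$ is the incidence matrix of a graph on $\K$ with $c$ components, so $\dim\ker\nu=|A|-|\K|+c$.

Let $X$ be the space of those $x\in\R^A$ for which there is $\mu\in\R^\K$ with $x_\xi=\alpha_\xi\mu_{K(\xi)}$ for every entry $\xi$. It is isomorphic to $\ker C$, so $\dim X=|\K|-m$. By Lemma \ref{lem:flow}, $\Pi Z\subseteq X\cap Z$ and $Z=\Pi Z+\ker\nu$. Since $\dim Z=|A|-m+1$,
\begin{equation}\label{eq:dim}
\dim(X\cap Z)\geq\dim X-(c-1).
\end{equation}
The space $\Gamma$ of gradients orthogonal to $X$ therefore has dimension at least $m-c$.

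For a component $I$, let $x|_I$ be obtained from $x$ by setting to zero the coordinates with $e^-\notin I$. This operation preserves both $X$ and $\ker\nu$. So $x|_I\in X+Z$ for every $x\in Z$. It follows that, for $g\in\Gamma$, the vector $g|_I$ is orthogonal to $Z$. Hence $\Gamma\subseteq\bigoplus_I\Gamma_I$, where $\Gamma_I$ is the space of gradients supported on arcs with tail in $I$.

A function whose gradient lies in $\Gamma_I$ is constant along each path until the path first reaches $I$. It is thus determined by its values on $I$, and $\dim\Gamma_I\leq|I|-1$. Suppose $1<|I|<m$. Since deleting one state leaves $G$ strongly connected, a state outside $I$ can first reach $I$ at two different states. The function agrees at these two states, so $\dim\Gamma_I\leq|I|-2$. This contradicts $\dim\Gamma\geq m-c=\sum_I(|I|-1)$. Hence $c=m$ or $c=1$.

If $c=m$, all classes are singletons. If $c=1$, then $X\subseteq Z$ by \eqref{eq:dim}. If two arcs $e,f$ with the same tail were singleton classes, the difference $\delta_e-\delta_f$ of unit vectors would belong to $X$. If $e$ and $e^-$ were, then $\delta_e$ would. Neither vector is a circulation.
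\end{proof}

Consider the second alternative. Orient each edge $\{\xi,\eta\}$ in the same way in $H$ and in $H'$, and associate with it the array $\delta_\xi-\delta_\eta$. By the last statement of Lemma \ref{lem:flow}, $H$ and $H'$ have the same circulations. Hence they have the same gradients, cycles and forests. In particular:
\begin{equation}\label{eq:rank}
\text{a set of edges that is connected in both graphs covers equally many vertices in each.}
\end{equation}
The graph $H$ is simple. Indeed, two edges joining the same rows join the same columns, in the same order, and so consist of the same entries. Each row has at least four entries, of which at least three belong to non-singleton classes. So $H$ has minimum degree at least three.

We call $i$ \emph{regular} if it is not a cut vertex of $H$ and the block (maximal 2-connected subgraph) containing it remains 2-connected when $i$ is deleted.

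\begin{lemma}\label{lem:regular}
Suppose the second alternative of Lemma \ref{lem:conn} holds and $i$ is regular. Then there are a column $\sigma(i)$ and a number $\rho_i$ such that:
\begin{enumerate}
\item each entry of row $i$ or column $\sigma(i)$, other than $(i,\sigma(i))$, belongs to a class of two entries, one in that row and one in that column;
\item if $K$ is such a class and $\xi$ is its entry in row $i$, then $\kappa_K\neq0$ and $\varepsilon_\xi\alpha_\xi/\kappa_K=\rho_i$;
\item if $(i,\sigma(i))$ is an entry, it is a singleton class and $\rho_i=1/2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $B$ be the block of $i$. In a 2-connected graph any two edges lie on a common cycle. So the edge sets of $B$ and of $B-i$ are connected in $H'$. By \eqref{eq:rank}, exactly one vertex $j$ of $H'$ is covered by the former and not by the latter. Put $\sigma(i)=j$.

The gradient in $H$ of the indicator of $i$ is the gradient in $H'$ of some function $f$. This function is constant on the vertices covered by $B-i$. If $\xi$ is in row $i$ and $\eta\neq\xi$ is in its class, the value of $f$ at the column of $\xi$ exceeds its value at the column of $\eta$ by one. So either all such $\xi$ lie in column $j$, or all such $\eta$ do. The first case is impossible, because there are at least three such $\xi$. Hence all classes that meet row $i$ lie in the union of row $i$ and column $j$. They have at most two entries, and $(i,j)$, if it is an entry, is a singleton.

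Now let $a\in\R^\K$ be supported on these classes, with $\sum_Ka_K\nu_K=0$ on $Z$. Then $\nu^Ta$ is a gradient. Equivalently, there are functions $u,v$ on $E$ such that $a_{K(\xi)}=u_k+v_l$ for each entry $\xi=(k,l)$. Consider the bipartite graph whose vertices are the rows other than $i$ and the columns other than $j$, and whose edges are the entries. It is connected, because $G-\{i,j\}$ is connected and all in- and out-degrees are at least three. Since $a$ vanishes on these entries, we may assume that $u$ and $v$ vanish except for $u_i$ and $v_j$. Any class with two entries in row $i$ and column $j$ gives $u_i=v_j$. Therefore:
\begin{equation}\label{eq:star}
\begin{gathered}
a_{K(\xi)}\text{ takes one value on the entries of row $i$ and column $j$ other than $(i,j)$,}\\
\text{and twice that value at $(i,j)$.}
\end{gathered}
\end{equation}

The indicator of a single class does not have this form. So $\kappa_K\neq0$ for every class that meets row $i$. By \eqref{eq:row}, we may then apply \eqref{eq:star} to $a_K=C_{iK}/\kappa_K$. Let $\rho_i$ be the common value. The numbers $\varepsilon_\xi\alpha_\xi/\kappa_K$, $\xi\in K$, are non-zero and sum to one by Lemma \ref{lem:flow}(1). A class with two entries thus shows that $\rho_i\notin\{0,1\}$.

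Since $\rho_i\neq1$, no entry of row $i$ other than $(i,j)$ is a singleton. Since $\rho_i\neq0$, the class of each entry of column $j$ meets row $i$. This proves (1) and (2). If $(i,j)$ is an entry, then $1=2\rho_i$, which proves (3).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:directed}]
We start with necessity. If all classes are singletons, then $\ker\nu=\{0\}$ and $\ell_e(x)=x_e$ on $Z$ by Lemma \ref{lem:flow}(2). Lemma \ref{lem:finish} gives a P\'olya process. Suppose instead that the second alternative of Lemma \ref{lem:conn} holds.

\emph{A set of regular states.} For $I\subseteq E$, let $\bar I$ consist of $I$ and its neighbors in $H$. We first find a non-empty set $I$ of regular states, connected in $H$, such that
\begin{equation}\label{eq:I}
I=E,\qquad\text{or else}\qquad |\bar I|\leq|I|+2\ \text{ and }\ \bar I\neq E .
\end{equation}
Let $B$ be a block of $H$ containing at most one cut vertex. It has at least four vertices. If $B$ is 3-connected, let $I$ consist of its vertices other than the cut vertex.

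Otherwise, consider the components of $B-\{s_1,s_2\}$, as $\{s_1,s_2\}$ ranges over the pairs that separate $B$. Let $I$ be a smallest one that does not contain the cut vertex. The degree bound gives $|I|\geq2$. It remains to show that no pair $\{i,t\}$ with $i\in I$ separates $B$.

Suppose one does. Each component of $B-\{i,t\}$ contains a neighbor of $i$. If it contained neither $s_1$ nor $s_2$, it would lie in $I\setminus\{i\}$, against minimality. So there are exactly two components, $D_1\ni s_1$ and $D_2\ni s_2$. The vertices $s_1,s_2$ are joined through another component of $B-\{s_1,s_2\}$, and that component must contain $t$. Then some $I\cap D_h$ is non-empty and is separated from the rest of $B$ by $\{i,s_h\}$. This again contradicts minimality, and \eqref{eq:I} is proved.

\emph{All states are regular.} Consider the edges of $H$ that touch $I$. They form a connected graph with vertex set $\bar I$. They are also connected in $H'$, because those at $i$ all meet $\sigma(i)$ and $I$ is connected. By \eqref{eq:rank} they cover $|\bar I|$ columns. By Lemma \ref{lem:regular}(1), these columns contain every entry of the rows in $I$. So $I$ and its out-neighbors in $G$ together number at most $|\bar I|$ states. In the second case of \eqref{eq:I}, deleting at most two states would leave some state unreachable from $I$. Hence $I=E$.

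\emph{The reversal.} The map $\sigma$ is a bijection. Indeed, if $\sigma(i)=\sigma(i')$ with $i\neq i'$, take an entry of that column outside rows $i$ and $i'$. The other member of its class would lie in both rows. By Lemma \ref{lem:regular}(1), the class of an entry $(i,\sigma(k))$ is therefore
\[
\{(i,\sigma(k)),\,(k,\sigma(i))\}.
\]
Parts (2) and (3) give $\rho_i+\rho_k=1$ for every entry $(i,\sigma(k))$. The bipartite graph of all rows, columns and entries is connected, so $\rho$ is constant and equals $1/2$.

Thus the two entries of a class have the same sign $\varepsilon$, which means that states are paired with states and arcs with arcs. The partner of $(i,i)$ is $(\sigma^{-1}(i),\sigma(i))$, so $\sigma$ is an involution. With $i^*=\sigma(i)$, the partner of an arc $(i,j)$ is the arc $(j^*,i^*)$. Hence $*$ is a reversal. Finally, on $Z$,
\[
\ell_e(x)=\frac{\alpha_e}{\kappa_{K(e)}}\,\nu_{K(e)}(x)=\frac{x_e+x_{e^*}}{2}.
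\]
After doubling all urns, Lemma \ref{lem:finish} gives a $*$-reinforced process.

\emph{Sufficiency.} For a P\'olya process, $P$ has full support among the positive transition matrices on $G$. Time reversal is a homeomorphism, so $\check P$ has full support on the reversed graph. No non-trivial monomial in either is constant.

For a $*$-reinforced process we use Proposition \ref{prop:bst}. Given two different sets $\{\xi,\xi^*\}$ and $\{\eta,\eta^*\}$, strong 3-connectivity provides a cycle that meets one and avoids the other. So $Y_\xi$ and $Y_\eta$ are not proportional as forms on the $*$-invariant circulations. If $P^k$ is constant, unique factorization gives $k_e+k_{e^*}=0$ and $k_i+k_{i^*}=0$ for all $e$ and $i$. Then $\sum_{e^+=i}k_e=-k_{i^*}=k_i$, so $k$ is a circulation. The same conclusion holds for $\check P$, because $\check P_e=P_{e^*}$.
\end{proof}

\section{Characterization on countable symmetric graphs}\label{sec:symmetric}

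We now suppose that $G$ is \emph{symmetric}: $\bar e=(j,i)$ is an arc whenever $e=(i,j)$ is. It is \emph{2-connected} if it has at least three states and remains connected when any one is deleted. Examples are $\mathbb Z^d$ for $d\geq2$ and the complete graph on a countable set. The reversals of a symmetric graph are its involutive automorphisms.

\begin{definition}\label{def:nondeg}
The process is \emph{non-degenerate} if none of the functions $q_e$, $q_eq_{\bar e}$ and $q_e/q_f$, for $e\neq f$, is constant.
\end{definition}

This condition depends only on the amounts $r_{ef}$. By Proposition \ref{prop:limit}, a recurrent mixture satisfies it when none of $P_e$, $P_eP_{\bar e}$ and $P_e/P_f$ is almost surely constant. The condition on $q_eq_{\bar e}$ is the one that excludes Example \ref{ex:doob}. The next result does not assume recurrence.

\begin{theorem}\label{thm:symmetric}
Let $G$ be finite or countable, symmetric and 2-connected. For a non-degenerate interacting urn process, the following are equivalent:
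\begin{enumerate}
\item it is a mixture;
\item it is partially exchangeable;
\item it is a P\'olya process or a $*$-reinforced process.
\end{enumerate}
\end{theorem}

We first show that arcs and states are never in the same class.

\begin{lemma}\label{lem:pure}
Under the assumptions of the theorem and (2), each class contains only arcs or only states.
\end{lemma}
\begin{proof}[Proof of Lemma \ref{lem:pure}]
No $q_e$ is constant, so every entry has a class and $e\not\sim e^-$. Suppose $(i,j)\sim j$, and let $\gamma$ be the round trip $i,j,i$. Since $q_{(i,j)}q_{(j,i)}$ is not constant, the classes $K(i)$, $K(j)$ and $K(j,i)$ are distinct. Their values of $\nu_K(\gamma)$ are $-1$, $0$ and $1$. Lemma \ref{lem:class}(1) gives $\kappa_{K(i)}<0$ and $\ell_j(\gamma)\geq\ell_{(j,i)}(\gamma)>0$. Hence $\kappa_{K(j)}=0$.

Let $k\neq i$ be another neighbor of $j$. The form $\nu_{K(j)}$ vanishes on the round trip $k,j,k$, which forces $(k,j)\sim j$. As before, $\kappa_{K(k)}<0$. Also $\ell_k(\gamma)\geq\ell_{(k,j)}(\gamma)>0$, so $\nu_{K(k)}(\gamma)<0$ and $k\sim i$. Then $q_{(i,j)}/q_{(k,j)}$ is constant, a contradiction.

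Thus no arc is in the class of one of its endpoints. Evaluating $\nu_K$ on round trips now gives $\kappa_K<0$ if $K$ contains a state, and $\kappa_K>0$ if it contains an arc.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:symmetric}]
Clearly (1) implies (2). Assume (2). By Lemmas \ref{lem:class}(1) and \ref{lem:pure} we may take $\lambda_K=n_K$, and rescale so that $\ell_i=n_{K(i)}$ on $Z$. For a state $v$ and an arc $f$, let $\theta_v(f)$ be the sum of $\alpha_e$ over the arcs $e\sim f$ with tail $v$. Evaluating $\ell_v=\sum_{e^-=v}\ell_e$ on a closed path $\gamma$ gives
\begin{equation}\label{eq:cycle}
\sum_f\gamma_f\,\theta_v(f)=n_{K(v)}(\gamma).
\end{equation}
For round trips this is
\begin{equation}\label{eq:trip}
\theta_v(i,j)+\theta_v(j,i)=\Ind{v\sim i}+\Ind{v\sim j}.
\end{equation}
By non-degeneracy, distinct arcs of a class have their tails in distinct classes. By \eqref{eq:trip}, the tails of the arcs of $K(i,j)$ lie in $K(i)\cup K(j)$. Also, each $v\sim i$ is the tail of an arc of $K(i,j)$ or $K(j,i)$. So every class has at most two members. Define $i^*$ by $K(i)=\{i,i^*\}$.

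If $i\neq i^*$ and $j$ is a neighbor of $i$, then $\theta_{i^*}(i,j)=0$. So \eqref{eq:trip} gives, in turn,
\begin{equation}\label{eq:pair}
\theta_{i^*}(j,i)>0,\qquad \theta_i(j,i)=0,\qquad \alpha_{(i,j)}=1+\Ind{j=i^*}.
\end{equation}
If $i=i^*$, then $\theta_i$ vanishes on the arcs that do not touch $i$, by \eqref{eq:trip}. Any two neighbors $j,k$ of $i$ are joined in $G-i$, so \eqref{eq:cycle} gives $\theta_i(i,j)+\theta_i(k,i)=1$. Hence there is $u_i\in(0,1]$ such that
\begin{equation}\label{eq:single}
\alpha_{(i,j)}=\theta_i(i,j)=u_i,\qquad \theta_i(j,i)=1-u_i\qquad\text{for all neighbors $j$ of $i$.}
\end{equation}

Call $i$ \emph{autonomous} if $i=i^*$ and $u_i=1$. Suppose $i$ is not autonomous, and let $k\neq i^*$ be a neighbor of $i$. By \eqref{eq:pair} or \eqref{eq:single}, the class of $(k,i)$ contains a second arc $(i^*,k')$. Equation \eqref{eq:trip} for this arc, with $v=k$, gives $k'\sim k$. If $k\neq k^*$, then $k'\neq k$ by the middle identity of \eqref{eq:pair} at $k$. If $k=k^*$, then $k'=k$, and \eqref{eq:single} gives
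\[
u_k=\theta_k(k,i)=\theta_k(i^*,k)=1-u_k .
\]
In both cases $k$ is not autonomous and $K(k,i)=\{(k,i),(i^*,k^*)\}$.

By connectedness, either all states are autonomous or none is. In the first case all classes are singletons and $\ell_e(x)=x_e$. In the second case $*$ is a reversal, the classes are the sets $\{\xi,\xi^*\}$, and $u_i=1/2$ whenever $i=i^*$. Doubling the urns at these states gives $\ell_e(x)=x_e+x_{e^*}$, by \eqref{eq:pair} and \eqref{eq:single}. Lemma \ref{lem:finish} now yields (3).

By Section \ref{sec:priors}, it remains to prove that a $*$-reinforced process on an infinite $E$ is a mixture. Let $E_n\uparrow E$ be finite, connected, $*$-invariant sets containing $l_0$. Merge the states outside $E_n$ into one state fixed by $*$, discarding loops and adding the initial weights of parallel arcs. This preserves \eqref{eq:balance} and the probabilities of the paths inside $E_n$.

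Regard the priors from Proposition \ref{prop:bst} as laws on the compact space $[0,1]^A$, with zero coordinates for arcs not inside $E_n$. Under a subsequential weak limit, the rows of $P$ sum to at most one, and every path has probability $\E{P^N}$. The probabilities of the one-step extensions of a path add up to the probability of the path. So, almost surely, every row reachable from $l_0$ sums to one. The other rows can be redefined arbitrarily.
\end{proof}

\section{Characterization of the semi-Markov beta-Stacy process}\label{sec:semi}

We return to the urn system of \citet{Arfe2018}, with allowed transitions given by $G$. Each $i\in E$ has a transition urn $U_i$ and holding urns $V_{i,1},V_{i,2},\ldots$. A white ball from $V_{i,t}$ leads to $V_{i,t+1}$. A black ball ends a holding time of length $t$ and leads to $U_i$. A ball of color $(i,j)\in A$ from $U_i$ leads to $V_{j,1}$. These moves are the arcs of a directed graph $\widehat G$.

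We consider any interacting urn process on $\widehat G$ started at $V_{l_0,1}$, so holding urns and transition urns may all reinforce one another. Let $L$ be the sequence of states of $E$ that it visits. If the process is a mixture, its parameters are a transition matrix $P$ on $G$ and the hazards $h=(h_{i,t})$, where $h_{i,t}$ is the probability of black at $V_{i,t}$. The holding time distributions are given by $F^i((t,\infty))=\prod_{s\leq t}(1-h_{i,s})$. Recall that $F^i$ is a beta-Stacy process if it is a proper distribution and its hazards are independent Beta variables \citep{Walker1997}.

\begin{definition}
A prior is \emph{non-parametric in the holding times} if the support of $(P,h)$, in the product topology, is $S\times[0,1]^{E\times\mathbb N}$ for some $S\subseteq[0,1]^A$.
\end{definition}

This concerns the support only, and assumes no independence.

\begin{theorem}\label{thm:semi}
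Suppose an interacting urn process on $\widehat G$ is a recurrent mixture whose prior is non-parametric in the holding times. Then:
\begin{enumerate}
\item the $F^i$ are independent beta-Stacy processes, and are independent of $P$;
\item $L$ is an interacting urn process on $G$, whose prior is the law of $P$.
\end{enumerate}
\end{theorem}
\begin{proof}
Fix a holding urn $V_{i,t}$, with black arc $e$ and white arc $f$. Let $\gamma$ be a closed path from $V_{l_0,1}$ through this urn. Its likelihood $\Lambda$ is continuous on the compact support of the prior, and has a positive maximum. By the assumption on the support, every maximizer has $h_{i,t}=\gamma_e/(\gamma_e+\gamma_f)$.

Consider $n$ repetitions of $\gamma$, followed by its initial part up to $V_{i,t}$. The likelihood of this history lies between $\Lambda^{n+1}$ and $\Lambda^n$, so the posterior concentrates on the maximizers of $\Lambda$. The predictive probability of black therefore tends to $\gamma_e/(\gamma_e+\gamma_f)$. It follows that
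\[
\ell_e(\gamma)\,\gamma_f=\ell_f(\gamma)\,\gamma_e .
\]
Such paths are closed under addition and span the circulations of $\widehat G$, so this polynomial identity holds for all circulations. The forms $x_e$ and $x_f$ are linearly independent there. Hence $\ell_e(x)=rx_e$ and $\ell_f(x)=rx_f$ for some $r\geq0$. The limit above depends on $\gamma$, so $r>0$.

After rescaling, the weights at the visits to $V_{i,t}$ are thus $s_e+N_e$ and $s_f+N_f$. The first visit shows that $s_e,s_f>0$. Given any history, the future draws from the holding urns are therefore independent P\'olya sequences. They are infinite by recurrence, and their limiting frequencies are the hazards. So, given the history, the $h_{i,t}$ are independent with laws $Beta(s_e+N_e,s_f+N_f)$. Recurrence also makes each $F^i$ proper. Taking the empty history shows that the $F^i$ are independent beta-Stacy processes.

A history has likelihood $P^M g(h)$, where $M$ counts the transitions of $L$ and $g(h)>0$ almost surely. The posterior density of $h$ with respect to its prior is proportional to $\E{P^M\mid h}g(h)$. By the preceding paragraph, it is also proportional to $g(h)$. Hence $\E{P^M\mid h}$ is constant for every path of $L$, so $L$ and $h$ are independent. By recurrence $P$ is a function of $L$, which proves (1).

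By (1), the predictive probability of a transition $e\in A$ is $\E{P^MP_e}/\E{P^M}$, whatever the past holding times. We may therefore compute it with all holding times equal to one. The weights in the transition urns are then affine functions of $M$, with positive constant terms and non-negative coefficients. This proves (2).
\end{proof}

Combining this with Theorems \ref{thm:directed} and \ref{thm:symmetric} gives the following.

\begin{corollary}\label{cor:semi}
In the setting of Theorem \ref{thm:semi}, suppose that either:
\begin{enumerate}
\item $G$ is finite and strongly 3-connected, and the law of $P$ has no ties; or
\item $G$ is symmetric and 2-connected, and none of $P_e$, $P_eP_{\bar e}$ and $P_e/P_f$, for $e\neq f$, is almost surely constant.
\end{enumerate}
Then the prior is a semi-Markov beta-Stacy process, or is obtained from one by replacing its Dirichlet rows with the prior of a $*$-reinforced process. If $G$ has no reversal, only the first case occurs.
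\end{corollary}

Both priors do arise from urn processes on $\widehat G$. It suffices to use separate P\'olya urns for the holding times, and the corresponding rule of Section \ref{sec:priors} for the transitions.

\section{Concluding remarks}\label{sec:end}

We have determined which interacting urn processes define a prior, under conditions of connectivity and non-degeneracy. Within this range the strength of an interaction cannot be tuned. A draw reinforces its own color, and possibly one reversed color by the same amount. A prior that borrows strength between states in some other way must impose exact constraints, or use a mechanism other than fixed reinforcement.

Three questions remain. First, we have not classified the priors with ties. Example \ref{ex:doob} shows that they include more than shared or unreinforced urns. Second, we do not know whether Theorem \ref{thm:directed} extends to strongly 2-connected or to infinite directed graphs. Third, \citet{Arfe2018} also suggest reinforcing by random amounts. The forecasts given the observed path then need not be rational functions of the counts, and Lemma \ref{lem:class} does not apply.

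\end{document}
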